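# The Minimax Exponent of ℓ∞ Initial Estimation in Gaussian Regression with p > n, Unknown Well-Conditioned Covariance and No Sparsity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-step variable selection starts from an $\ell_\infty$-consistent initial estimator. Zhang, Jeng and Liu (2008) proposed ridge regression for this role, under an identifiability condition that can fail as soon as $p/n$ exceeds one. We determine what is possible without that condition and without sparsity. The design rows are independent Gaussian vectors whose unknown covariance has eigenvalues in a known interval $[1/\kappa,1]$. The errors are Gaussian with variance at most one, and the coefficient vector is any fixed point of the Euclidean unit ball.

For fixed $\kappa>1$ and all $p>n$, the minimax $\ell_\infty$ risk is $n^{-\alpha}$ up to powers of $\log n$, where $\alpha=\alpha(p/n,\kappa)\in(0,1/2)$ is an explicit ratio of elliptic integrals. A single coefficient has the same rate. Uniformly consistent estimation is possible if and only if $p=n^{1+o(1)}$. In that range the rate is attained by a linear combination of $O(\log^2 n)$ ridge fits with complex, data-driven penalties. For rotation-equivariant estimators the lower bound persists when only two coefficients are nonzero. When $p/n$ converges to a limit above one, thresholding our estimator recovers the signs of large coefficients from a dense background of small ones, at the optimal exponent of signal strength.

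## I. Introduction

Suppose that we observe $X\in\mathbb R^{n\times p}$ and

$$Y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\tag{1.1}$$

with $p>n$. The nonnegative garrote (Breiman, 1995), the adaptive Lasso (Zou, 2006) and hard-thresholding select variables by refining an initial estimate of $\beta^*$. Zhang, Jeng and Liu (2008) showed that these procedures can dispense with the irrepresentable condition when the $\ell_\infty$ error of the initial estimate is small compared with the weakest relevant coefficient. The main question is then whether such an estimate exists.

Their candidate was ridge regression, which can be $\ell_\infty$-consistent even when it is not $\ell_2$-consistent. Their analysis requires the projection of $\beta^*$ on the null space of $X$ to vanish in $\ell_\infty$ norm. This is restrictive when $p>n$. If $X$ has independent standard normal entries and $\beta^*=e_1$, the first coordinate of that projection has mean $1-n/p$.

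Later work has handled the null space in several ways. Shao and Deng (2012) estimate the row-space projection of $\beta^*$ instead, and Wang and Leng (2016) use the minimum-norm fit for screening. Bühlmann (2013) and Zhang and Zhang (2014) correct the bias of a linear estimator with the Lasso. This relies on sparsity of $\beta^*$, and Cai and Guo (2017) give the corresponding minimax theory. A dense $\beta^*$ can be treated if the design covariance $\Sigma$ is known (Bellec and Zhang, 2023), or if the relevant row of $\Sigma^{-1}$ is sparse (Bradic, Fan and Zhu, 2022). For a known, well-conditioned $\Sigma$, even $\Sigma^{-1}X^TY/n$ estimates each coefficient at rate $n^{-1/2}$.

The closest earlier results with $\beta^*$ dense and $\Sigma$ unknown concern the explained variance. Kong and Valiant (2018) estimate it from $n=o(p)$ observations by approximating $\Sigma^{-1}$ with a polynomial and estimating each term with a U-statistic. They also give lower bounds. Verzelen and Gassiat (2018) show that consistent estimation of the proportion of explained variance is impossible when $p$ is polynomially larger than $n$. Chen, Liu and Mukherjee (2024) use related moment methods for regression coefficients when $p$ is proportional to $n$. These results suggest a consistency boundary at $p=n^{1+o(1)}$. To our knowledge, the rate at which a coefficient can be estimated was not known, even for $p=2n$.

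In this paper we find that rate, up to logarithmic factors, for Gaussian designs with spectrum in $[1/\kappa,1]$ and bounded signal and noise. Section II defines the exponent $\alpha$ and constructs an estimator from ridge fits. Section III gives the matching lower bound for all estimators. It rests on a prior for $(\Sigma,\beta^*)$ under which the response is exactly Gaussian given the design. Section IV applies the results to variable selection. All proofs are in the Appendix.

Two of our tools are established ideas. One is the deterministic approximation of sample covariance resolvents (Rubio and Mestre, 2011; Knowles and Yin, 2017), which Mestre (2008) combined with contour integration to build estimators. We prove the version we need, which is uniform in $p/n$. The other is the use of duality and complex analysis to identify minimax exponents (Polyanskiy, Suresh and Wu, 2017; Polyanskiy and Wu, 2019).

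## II. An Initial Estimator Built from Ridge Fits

We fix $\kappa>1$, treat it as known, and write $\gamma=p/n>1$. Constants $c,C>0$ depend only on $\kappa$ and may change from line to line. The phrase "$n$ large" means $n\ge n_0(\kappa)$. We use $\|\cdot\|$ for the Euclidean and operator norms.

**Assumption 1** *The rows of $X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$. The unknown, nonrandom triple $(\beta^*,\Sigma,\sigma)$ belongs to*

$$\mathcal P=\{(\beta,\Sigma,\sigma):\ \|\beta\|\le1,\ \ \kappa^{-1}I\preceq\Sigma\preceq I,\ \ 0\le\sigma\le1\}.$$

Risks are averaged over both $X$ and $\epsilon$. It matters that $\beta^*$ is fixed before $X$ is drawn, since otherwise it could be placed in the null space of $X$. Chen, Li, Tian and Zhu (2026) study a similar distinction for sparse $\ell_\infty$ recovery.

### A. The Exponent

Let

$$w_0=\frac1{\sqrt\gamma},\qquad \ell=\frac{1-1/\kappa}{\sqrt\gamma},\qquad t_0=w_0+\frac1{w_0},\qquad t_1=\ell+\frac1\ell .$$

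Then $0<\ell<w_0<1$ and $2<t_0<t_1$. Define

$$\alpha=\alpha(\gamma,\kappa)=\frac12\cdot\frac{\int_{t_0}^{t_1}\{(t^2-4)(t_1-t)\}^{-1/2}\,dt}{\int_{2}^{t_1}\{(t^2-4)(t_1-t)\}^{-1/2}\,dt}.\tag{2.1}$$

This is a continuous function with values in $(0,1/2)$. For example, $\alpha(2,2)\approx0.39$, $\alpha(10,2)\approx0.28$ and $\alpha(2,10)\approx0.22$.

**Lemma 2.1.** *Let $u$ be the continuous function on the closed unit disk that equals $0$ on $[0,\ell]$, equals $1$ on the unit circle, and is harmonic elsewhere. Then $2\alpha=u(w_0)$. With $L_\kappa=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$,*

$$\frac{L_\kappa}{\log(7/\ell)}\le2\alpha\le\frac{L_\kappa}{\log(1/\ell)},\qquad 1-2\alpha\le\frac{\log\gamma}{2\log(1/\ell)}.\tag{2.2}$$

Thus $\alpha\to1/2$ as $\gamma\downarrow1$, and $\alpha\sim L_\kappa/\log\gamma$ as $\gamma\to\infty$. Since $\sqrt\gamma\le1/\ell$, we also have $\gamma^\alpha\le e^{L_\kappa}$, so $p^{-\alpha}$ and $n^{-\alpha}$ have the same order.

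### B. Ridge Regression with Complex Penalties

For nonreal $\nu\in\mathbb C$, define

$$\widehat\beta(\nu)=\Big(\frac1nX^TX+\nu I\Big)^{-1}\frac1nX^TY,\qquad m(\nu)=\frac1n\operatorname{tr}\Big(\frac1nXX^T+\nu I\Big)^{-1}.$$

Each coordinate of $\widehat\beta(\nu)$ behaves like the corresponding coordinate of the population ridge vector $\Sigma(\Sigma+\tau I)^{-1}\beta^*$, where $\tau=1/m(\nu)$. The effective penalty $\tau$ is observable. We would like it to be zero, but this is out of reach when $p>n$. We therefore aim at points on a circle surrounding zero, and extrapolate.

Let $N=2\lceil\log^2n\rceil$ and $R=1+1/N$. The targets are

$$\tau_k=\sqrt\gamma\,w_k-1,\qquad w_k=Re^{\mathrm i\pi(2k-1)/N},\qquad k=1,\dots,N.$$

Let $\widehat\nu_k$ minimize $|m(\nu)-1/\tau_k|$ over the grid

$$\mathcal G=\{\nu\in n^{-1}(\mathbb Z+\mathrm i\mathbb Z):\ |\nu|\le6\gamma,\ |\operatorname{Im}\nu|\ge\sqrt\gamma/N^2\},$$

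which has $O(p^2)$ points.

**Lemma 2.2.** *Under Assumption 1, for $n$ large and $n<p\le n^2$, with probability at least $1-1/p$,*

$$\max_{k\le N}\big\|\widehat\beta(\widehat\nu_k)-\Sigma(\Sigma+\tau_kI)^{-1}\beta^*\big\|_\infty\le\delta_n:=\frac{(\log n)^9}{\sqrt p}.\tag{2.3}$$

### C. Combining the Fits

Let $\omega\in\mathbb C^N$ minimize the convex function

$$Q(\omega)=\max_{1/\kappa\le\lambda\le1}\Big|1-\sum_{k=1}^N\frac{\omega_k\lambda}{\lambda+\tau_k}\Big|+\delta_n\sum_{k=1}^N|\omega_k|.\tag{2.4}$$

The first term bounds the bias, and the second bounds the amplification of the errors in (2.3). The weights depend only on $(n,p,\kappa)$. The *combined ridge estimator* is

$$\widehat\beta^{CR}=\operatorname{Re}\sum_{k=1}^N\omega_k\,\widehat\beta(\widehat\nu_k),\tag{2.5}$$

with each coordinate clipped to $[-1,1]$.

**Theorem 2.3.** *(Upper Bound) Under Assumption 1, for $n$ large and $n<p\le n^2$,*

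$$\|\widehat\beta^{CR}-\beta^*\|_\infty\le C\Big(\frac{(\log n)^{22}}{n}\Big)^{\alpha}\tag{2.6}$$

*with probability at least $1-1/p$. The same bound holds for the expected error.*

The estimator can be computed in polynomial time. It needs one singular value decomposition, the search over $\mathcal G$, and a minimizer of (2.4) to within $1/p$. The last task is a second-order cone program after discretizing $\lambda$. No estimate of $\Sigma$ or $\sigma$ is used.

## III. Limits on Initial Estimators

### A. Arbitrary Estimators

The next result shows that no estimator has a better exponent, even for one prespecified coefficient.

**Theorem 3.1.** *(Lower Bound) Let $n$ be large, let $n<p\le n^2$, and put*

$$\Delta_n=\frac{1-n/p}{1+\alpha\log n}\,\big(n(\log n)^{12}\big)^{-\alpha}.$$

*Under Assumption 1, every estimator $\widetilde\beta_1$, randomized or not, satisfies*

$$\sup_{\mathcal P}P\Big(|\widetilde\beta_1-\beta_1^*|\ge c\max\{\Delta_n,n^{-1/2}\}\Big)\ge\frac14.\tag{3.1}$$

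*This remains true if $\sigma=1$ is known.*

The proof takes $\Sigma^{-1}=I+BB^T$ for a random matrix $B$ with few columns. Its prior is chosen so that, given $X$, the columns are independent Gaussian vectors whose means are ridge resolvents applied to $e_1$. A suitable combination of the columns then has a conditional mean lying almost in the null space of $X$. We take $\beta^*$ to be that combination with a random sign, which the data cannot determine.

Define the minimax risks

$$\mathcal R_1=\inf_{\widetilde\beta_1}\sup_{\mathcal P}\mathbb E|\widetilde\beta_1-\beta^*_1|,\qquad \mathcal R_\infty=\inf_{\widetilde\beta}\sup_{\mathcal P}\mathbb E\|\widetilde\beta-\beta^*\|_\infty .$$

**Theorem 3.2.** *(Minimax Rate) Under Assumption 1, for $n$ large and every $p>n$,*

$$c\,(\log n)^{-8}\,n^{-\alpha(p/n,\kappa)}\le\mathcal R_1\le\mathcal R_\infty\le C(\log n)^{11}\,n^{-\alpha(p/n,\kappa)}.\tag{3.2}$$

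*Along a sequence $p=p_n>n$, each of $\mathcal R_1$ and $\mathcal R_\infty$ tends to zero if and only if $\log p_n/\log n\to1$.*

In particular, suppose that $p/n$ has a finite limit above one. Then all $p$ coefficients can be estimated simultaneously at a polynomial rate. But no single coefficient can be estimated at the root-$n$ rate uniformly over $\mathcal P$, however close the fixed $\kappa$ is to one.

### B. Ridge-type Estimators and Sparse Coefficients

Call an estimator *rotation equivariant* if $\widetilde\beta(XO,Y)=O^T\widetilde\beta(X,Y)$ for all orthogonal $O$. Examples are principal component regression, partial least squares, and ridge regression with a penalty that is fixed or chosen by ordinary or generalized cross-validation. The estimator (2.5) is equivariant before clipping.

**Corollary 3.3.** *Under Assumption 1, the worst-case risk $\mathbb E|\widetilde\beta_1-\beta_1^*|$ of a rotation-equivariant estimator is at least $\mathcal R_1$, even if $\beta^*$ is restricted to have support in $\{1,2\}$.*

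So when $p\ge n^{1+b}$ for a fixed $b>0$, no initial estimator of this type is uniformly $\ell_\infty$-consistent over these designs, even with two relevant variables.

## IV. Two-step Variable Selection

Theorem 2.3 supplies an initial estimator of the kind assumed by Zhang, Jeng and Liu (2008) whenever the smallest relevant coefficient dominates the right side of (2.6). It also allows the remaining coefficients to be small instead of zero.

Let $\mathcal P(\rho)$ consist of the triples in $\mathcal P$ for which every $j$ satisfies

$$|\beta_j^*|\ge\rho\qquad\text{or}\qquad|\beta_j^*|\le2\sqrt{\log p/p}.\tag{4.1}$$

The small coefficients may together carry most of the signal. The goal is to recover the *signed pattern*, whose entries are $\mathsf{sign}(\beta_j^*)\,1\{|\beta_j^*|\ge\rho\}$.

**Theorem 4.1.** *(Hard-Thresholding) Under Assumption 1, let $p/n\to\gamma_0\in(1,\infty)$ and $\rho_n=n^{-\vartheta}$ with $0<\vartheta<1/2$.*

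*(1) If $\vartheta<\alpha(\gamma_0,\kappa)$, thresholding $\widehat\beta^{CR}$ at $\rho_n/2$ recovers the signed pattern with probability tending to one, uniformly over $\mathcal P(\rho_n)$.*

*(2) If $\vartheta>\alpha(\gamma_0,\kappa)$, then for all sufficiently large $n$ every procedure fails with probability at least $1/4$ at some point of $\mathcal P(\rho_n)$.*

## V. Concluding Remarks

For well-conditioned Gaussian designs with bounded signal and noise, an $\ell_\infty$-consistent initial estimator needs neither a null-space condition nor sparsity, provided that $p=n^{1+o(1)}$. Not knowing the covariance reduces the exponent from $1/2$ to the value (2.1), and a combination of ridge fits attains that value.

The logarithmic factors in (3.2) do not match and have not been optimized. We make no claim about performance at moderate sample sizes. The upper bound uses Gaussian rows and known bounds on the spectrum. Finally, the lower bound for arbitrary estimators uses dense coefficient vectors. It does not limit the Lasso, or other methods that are not rotation equivariant, on exactly sparse models.

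## VI. APPENDIX

Throughout, $a=1/\kappa$, so that $\ell\le1-a$ and $\log(1/\ell)\ge a$. We use Gaussian integration by parts, the Gaussian Poincaré inequality, and Gaussian concentration for Lipschitz functions. We also use the following bound (Davidson and Szarek, 2001). For an $n\times q$ standard Gaussian matrix with $q\ge n$, each of the events $s_{\min}<\sqrt q-\sqrt n-t$ and $s_{\max}>\sqrt q+\sqrt n+t$ has probability at most $e^{-t^2/2}$.

*Proof of Lemma 2.1.*

The map $t=w+1/w$ sends the unit disk slit along $[0,\ell]$ conformally onto $\mathbb C\setminus([-2,2]\cup[t_1,\infty))$. The Schwarz–Christoffel integral $\int\{(t^2-4)(t_1-t)\}^{-1/2}dt$ sends the upper half-plane onto a rectangle. The images of $[-2,2]$ and $[t_1,\infty)$ are opposite sides, on which $u$ equals $1$ and $0$. By symmetry its normal derivative vanishes on the other two sides. Hence $u$ is affine on the rectangle, which gives $u(w_0)=2\alpha$.

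Let $\Gamma(w)=\log|y+\sqrt{y^2-1}|$, with $y=2w/\ell-1$, be the Green function of $\mathbb C\setminus[0,\ell]$ with pole at infinity. Then $\Gamma(w_0)=L_\kappa$. Since $|y|\le e^\Gamma\le2|y|+1$, we have $\log(1/\ell)\le\Gamma\le\log(7/\ell)$ on the unit circle. The maximum principle gives

$$\Gamma/\log(7/\ell)\le u\le\Gamma/\log(1/\ell).\tag{6.1}$$

Applied on the annulus $\ell\le|w|\le1$, it also gives

$$1-u(w)\le\log(1/|w|)/\log(1/\ell).\tag{6.2}$$

Evaluating at $w_0$ proves (2.2). □

*Proof of Lemma 2.2.*

Write $X=Z\Sigma^{1/2}$ and $\epsilon=\sigma\xi$, with $Z$ and $\xi$ standard Gaussian. For $\nu\in\mathcal G$, put

$$K=XX^T/n,\qquad G=(K+\nu I)^{-1},\qquad F=X^TGX/n,\qquad \bar m=\mathbb E\,m(\nu).$$

Then $\|G\|\le N^2/\sqrt\gamma$, $\widehat\beta(\nu)=X^TGY/n$ and $\mathbb E\widehat\beta(\nu)=(\mathbb EF)\beta^*$.

(1) *Concentration.* We have $dG=-G(dX\,X^T+X\,dX^T)G/n$. The gradient of $m$ with respect to $Z$ therefore has norm at most $2\|G\|^2\|X\|_F/n^2$. The Poincaré inequality gives

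$$(\mathbb E|m-\bar m|^2)^{1/2}\le2N^4/\sqrt{np}.\tag{6.3}$$

Consider the convex set of pairs $(Z,\xi)$ on which $\|Z\|\le3\sqrt p$, $\max_j\|Xe_j\|\le2\sqrt n$ and $\|Y\|\le3\sqrt n$. Its complement has probability at most $e^{-cn}$. On this set $m$ is $CN^4/\sqrt{np}$-Lipschitz, and the gradient of $\widehat\beta_j(\nu)$ has norm at most

$$C\Big(\frac{\|G\|}{\sqrt n}+\frac{\|G\|^2\sqrt p}{n}\Big)\le\frac{CN^4}{\sqrt p}.$$

Extend the real and imaginary parts of these functions to the whole space with the same Lipschitz constants. The functions and their extensions have second moments bounded by a power of $p$, so their means differ by at most $1/p$. Apply Gaussian concentration and a union bound over $O(p^3)$ functions. With probability at least $1-1/p$, for all $\nu\in\mathcal G$,

$$|m(\nu)-\bar m(\nu)|\le p^{-1/2},\qquad\|\widehat\beta(\nu)-\mathbb E\widehat\beta(\nu)\|_\infty\le CN^4\sqrt{\log p/p}.\tag{6.4}$$

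(2) *The mean.* Integration by parts in each row of $X$ gives

$$\mathbb EF=\Sigma\,\mathbb E[m(I-F)]-n^{-2}\,\Sigma\,\mathbb E[X^TG^2X].$$

Equivalently,

$$(I+\bar m\Sigma)\,\mathbb EF=\bar m\Sigma-\Sigma H,\qquad H=\mathbb E[(m-\bar m)F]+n^{-2}\mathbb E[X^TG^2X].\tag{6.5}$$

For fixed real unit vectors $v,v'$, the variable $\|Xv\|\|Xv'\|/n$ has second moment at most $3$. Using (6.3), the bound on $\|G\|$ and Cauchy–Schwarz, we get $|v^THv'|\le CN^6/p$. Hence

$$\|H\|\le CN^6/p.\tag{6.6}$$

(3) *Each target is nearly attained on the grid.* Let $\lambda_j$ be the eigenvalues of $\Sigma$, let $\bar k=\operatorname{tr}\Sigma/n$, and define

$$\psi(\tau)=\tau-\bar k+\frac1n\sum_j\frac{\lambda_j^2}{\lambda_j+\tau},\qquad\chi(\tau)=\frac1n\sum_j\frac{\lambda_j^2}{|\lambda_j+\tau|^2}.$$

Direct calculation and Cauchy–Schwarz give

$$\operatorname{Im}\psi(\tau)=(1-\chi(\tau))\operatorname{Im}\tau,\qquad|\psi(\tau)-\psi(\tau')|\ge\big(1-\sqrt{\chi(\tau)\chi(\tau')}\big)|\tau-\tau'|.\tag{6.7}$$

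For $\lambda\in[a,1]$,

$$|\lambda+\tau_k|\ge R\sqrt\gamma-(1-\lambda)\ge\lambda R\sqrt\gamma.\tag{6.8}$$

Thus $\chi(\tau_k)\le R^{-2}\le1-1/N$. Also $|\tau_k|\le3\sqrt\gamma$ and, since $N$ is even, $|\operatorname{Im}\tau_k|\ge2\sqrt\gamma/N$. It follows that

$$|\operatorname{Im}\psi(\tau_k)|\ge2\sqrt\gamma/N^2,\qquad|\psi(\tau_k)+\bar k|\le4\sqrt\gamma .$$

So there is a point $\nu\in\mathcal G$ within $1/n$ of $\psi(\tau_k)$. Fix it and put $\bar\tau=1/\bar m(\nu)$.

We have $\bar m=\int(x+\nu)^{-1}d\pi(x)$, where $\pi$ is the expected spectral distribution of $K$. This distribution has mean $\bar k$ and variance $(n+1)\operatorname{tr}\Sigma^2/n^2\le2\gamma$. By Jensen's inequality,

$$|\bar m|\ge|\operatorname{Im}\nu|\int|x+\nu|^{-2}d\pi\ge c|\operatorname{Im}\nu|/\gamma .$$

Hence $|\bar\tau|\le C\sqrt\gamma N^2$. By Cauchy–Schwarz, $\operatorname{Im}\bar\tau/\operatorname{Im}\nu=|\bar m|^{-2}\int|x+\nu|^{-2}d\pi\ge1$. Therefore $\|(I+\bar m\Sigma)^{-1}\|\le|\bar\tau|/|\operatorname{Im}\bar\tau|\le CN^4$.

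Solve (6.5) for $\mathbb EF$, take traces using $\operatorname{tr}F/n=1-\nu m$, and multiply by $\bar\tau$. With (6.6) this yields

$$|\nu-\psi(\bar\tau)|\le|\bar\tau|\,\gamma\,\|(I+\bar m\Sigma)^{-1}\|\,\|H\|\le C\sqrt\gamma\,N^{12}/n.$$

For $n$ large, $\operatorname{Im}\psi(\bar\tau)$ thus has the same sign as $\operatorname{Im}\nu$ and $\operatorname{Im}\bar\tau$. By (6.7), $\chi(\bar\tau)<1$, and then $|\bar\tau-\tau_k|\le C\sqrt\gamma N^{13}/n$. Since $|\bar\tau\tau_k|\ge\gamma/N^3$,

$$|\bar m(\nu)-1/\tau_k|\le CN^{16}/\sqrt{np}\le p^{-1/2}.\tag{6.9}$$

(4) *Conclusion.* On the event (6.4), the definition of $\widehat\nu_k$ and (6.9) imply $|\bar m(\widehat\nu_k)-1/\tau_k|\le3p^{-1/2}$. Consider any deterministic grid point with this property. By (6.8), $|1+\lambda/\tau_k|\ge a/3$ on $[a,1]$, and so $|1+\bar m\lambda|\ge a/4$ there. Now (6.5) and (6.6) give

$$\|\mathbb EF-\Sigma(\Sigma+\tau_kI)^{-1}\|\le C/\sqrt p .$$

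Together with (6.4), this proves (2.3), because $N^4\sqrt{\log p}=O((\log n)^{17/2})$. □

*Proof of Theorem 2.3.*

On the event (2.3), the spectral theorem and $\|\beta^*\|\le1$ give $\|\widehat\beta^{CR}-\beta^*\|_\infty\le Q(\omega)$. Off that event the error is at most $2$. Since $(N\delta_n)^2\le C(\log n)^{22}/n$, it suffices to exhibit weights with

$$Q(\omega)\le C(N\delta_n)^{2\alpha}.\tag{6.10}$$

(1) *An analytic function that is small on $[0,\ell]$.* Let $\Phi$ map the slit disk conformally onto an annulus $\{1<|\zeta|<e^M\}$, with the slit corresponding to the inner circle and $\Phi(w_0)>0$. Then $|\Phi|=e^{Mu}$, and uniqueness gives $\Phi(\bar w)=\overline{\Phi(w)}$. The slit disk lies in the ring $\{0<\Gamma<\log(7/\ell)\}$, so $M\le\log(7/\ell)$ by monotonicity of the modulus. By (2.2), $2\alpha M\le C$.

Let $D=\lfloor M^{-1}\log(1/(N\delta_n))\rfloor$ and $E=e^{DM}$. Then

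$$1\le E\le(N\delta_n)^{-1}\le\sqrt p,\qquad E^{-2\alpha}\le C(N\delta_n)^{2\alpha}.\tag{6.11}$$

Define

$$g(w)=\frac{\Phi(w)^D+\Phi(w)^{-D}}{\Phi(w_0)^D+\Phi(w_0)^{-D}}.$$

Its imaginary part tends to zero at the slit, so Schwarz reflection extends it analytically across the slit. Reflection in the unit circle, $\Phi(w)=e^{2M}/\Phi(1/w)$, extends it further to $|w|<1/\ell$. By (6.2),

$$\log|\Phi(w)|\le M\Big(1+\frac{\log|w|}{\log(1/\ell)}\Big),\qquad1\le|w|<1/\ell.$$

The denominator of $g$ is at least $E^{2\alpha}$. With $R'=1+a/2<1/\ell$, we obtain

$$|g|\le2E^{-2\alpha}\ \text{ on }[0,\ell],\qquad|g|\le CE^{1-2\alpha}\ \text{ on }|w|=R,\qquad|g|\le2p\ \text{ on }|w|=R'.\tag{6.12}$$

(2) *The weights.* Since $g(w_0)=1$, the function $h(w)=(1-g(w))/(w_0-w)$ is analytic in $|w|<1/\ell$. Take $\omega_k=w_kh(w_k)/N$. As $|w_k-w_0|\ge1/N$, (6.11) and (6.12) give

$$\delta_n\sum_k|\omega_k|\le CN\delta_nE^{1-2\alpha}\le C(N\delta_n)^{2\alpha}.$$

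The points $w_1,\dots,w_N$ are the zeros of $1+(\zeta/R)^N$. For $w\in[0,\ell]$, the residue theorem gives

$$\sum_k\frac{\omega_k}{w_k-w}=\frac{h(w)}{1+(w/R)^N}-\frac1{2\pi\mathrm i}\oint_{|\zeta|=R'}\frac{h(\zeta)\,d\zeta}{(\zeta-w)(1+(\zeta/R)^N)}.$$

The integral is $O(pe^{-cN})$, and $(w/R)^N\le e^{-aN}$.

For $\lambda\in[a,1]$, put $w=(1-\lambda)/\sqrt\gamma\in[0,\ell]$. Then $\lambda/(\lambda+\tau_k)=(w_0-w)/(w_k-w)$. Multiplying the last display by $w_0-w$ shows that

$$\Big|1-\sum_k\frac{\omega_k\lambda}{\lambda+\tau_k}\Big|\le|g(w)|+\frac1p\le C(N\delta_n)^{2\alpha}.$$

This proves (6.10). □

*Proof of Theorem 3.1.*

Take $\sigma=1$. With $\Sigma=I$, the hypotheses $\beta^*=\pm e_1/(2\sqrt n)$ have Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. This proves (3.1) with $n^{-1/2}$ in place of the maximum. We may therefore assume that

$$\Delta_n\ge C_0n^{-1/2}\tag{6.13}$$

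for a sufficiently large $C_0=C_0(\kappa)$.

(1) *Matching moments.* Let

$$\sqrt\eta=\Big(2+\frac{\log p}{\log(1/\ell)}\Big)^{-1},\qquad\ell'=(1-\eta)\ell,\qquad\delta_0=N^{-3}p^{-1/2}.$$

Define $u'$ like $u$, with the slit $[0,\ell']$. The Green function of this shorter slit takes the value $\log\frac{1+\sqrt\eta}{1-\sqrt\eta}\le3\sqrt\eta$ at $\ell$. By (6.1) for the shorter slit, $u'\le3\sqrt\eta/\log(1/\ell)$ on $[0,\ell]$. The maximum principle then gives $u'(w_0)\le2\alpha+3\sqrt\eta/\log(1/\ell)$. Since $\log(1/\delta_0)\le\log p$ and $\gamma^\alpha\le C$,

$$A:=\delta_0^{u'(w_0)}\ge e^{-3}\delta_0^{2\alpha}\ge c\big(n(\log n)^{12}\big)^{-\alpha}.\tag{6.14}$$

We claim that there is a signed measure $\mu$, with masses $\mu_i$ at $r\le N+2$ points $s_i\in(0,\ell']$, such that

$$\sum_i|\mu_i|\le1,\qquad\Big|\int s^jd\mu-Aw_0^j\Big|\le2\delta_0\quad(0\le j\le N).\tag{6.15}$$

Suppose that the vector $(Aw_0^j)_{j\le N}$ lay outside the compact convex set

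$$\operatorname{conv}\{\pm(s^j)_{j\le N}:0\le s\le\ell'\}+[-\delta_0,\delta_0]^{N+1}.$$

Separation would give a real polynomial $f(w)=\sum_jf_jw^j$ with

$$Af(w_0)>J:=\max_{[0,\ell']}|f|+\delta_0\sum_j|f_j|.$$

But $|f|\le J$ on $[0,\ell']$ and $|f|\le J/\delta_0$ on the unit circle. The maximum principle for $\log|f|$ gives $|f(w_0)|\le J\delta_0^{-u'(w_0)}=J/A$, a contradiction. Carathéodory's theorem now gives (6.15) with tolerance $\delta_0$ and atoms in $[0,\ell']$. Moving any atom at zero slightly to the right proves the claim.

(2) *A combination of resolvents.* Put

$$\lambda_i=1-\sqrt\gamma s_i,\qquad d_i=\sqrt{np}\,(s_i+s_i^{-1}-t_0)=n\lambda_i\frac{\sqrt\gamma-s_i}{s_i},\qquad\varphi(x)=\sum_i\frac{\mu_id_i}{x+d_i}.$$

Then $\lambda_i\ge a+\eta(1-a)$, $d_i\ge a^2p$ and $\varphi(0)\ge A-2\delta_0$. We show that

$$|\varphi(x)|\le\frac{C}{N\sqrt n}\qquad\text{if }x\ge0\text{ and }|\sqrt x-\sqrt p|\le\sqrt n+5.\tag{6.16}$$

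For such $x$, the number $t=(n+p-x)/\sqrt{np}$ satisfies $|t|\le2+C/\sqrt n$. Expand $(1-st+s^2)^{-1}=\sum_{j\ge0}P_j(t)s^j$. If $t=y+1/y$, then $P_j(t)=\sum_{i=0}^jy^{j-2i}$, so $|P_j(t)|\le(j+1)(1+Cn^{-1/4})^j$. Moreover,

$$\varphi(x)=\int\frac{1-st_0+s^2}{1-st+s^2}\,d\mu(s)=\sum_{j\ge0}P_j(t)\int s^j(1-st_0+s^2)\,d\mu(s).$$

The quadratic $1-st_0+s^2$ vanishes at $w_0$. By (6.15), the last integral is therefore at most $8\sqrt\gamma\delta_0$ in absolute value for $j\le N-2$. For larger $j$ it is at most $(1-a)^j$. Hence $|\varphi(x)|\le CN^2\sqrt\gamma\delta_0+Ce^{-cN}$, which proves (6.16).

(3) *The prior.* Let $\theta^2=\eta(1-a)/2$ and $h_i=\theta\sqrt{|\mu_i|}$. Give $X$ and $B=(b_1,\dots,b_r)\in\mathbb R^{p\times r}$ the joint density proportional to

$$\exp\Big\{-\frac12\|X\|_F^2-\frac12\|XB\|_F^2-\frac12\sum_id_i\|b_i-h_ie_1\|^2\Big\}.\tag{6.17}$$

Given $B$, the rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma=(I+BB^T)^{-1}$. In particular, $Z=X\Sigma^{-1/2}$ is standard Gaussian and independent of $B$. Given $X$, the columns of $B$ are independent, with

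$$b_i\mid X\sim N(h_id_iV_ie_1,\ V_i),\qquad V_i=(X^TX+d_iI)^{-1}.\tag{6.18}$$

Let $q_i=\mathsf{sign}(\mu_i)\sqrt{a|\mu_i|}$, and let $\varsigma$ be an independent uniform sign. Set

$$\beta^*=\varsigma Bq,\qquad Y=X\beta^*+\epsilon .$$

The parameters $(\beta^*,\Sigma)$ are functions of $(B,\varsigma)$, and given $(B,\varsigma)$ the data follow the random-design model with those parameters. So this construction defines a prior. By (6.18),

$$\bar b:=\mathbb E[Bq\mid X]=\sqrt a\,\theta\,\varphi(X^TX)e_1.\tag{6.19}$$

(4) *The parameters lie in $\mathcal P$ with probability $1-o(1)$.* It suffices to show $\|B\|^2\le\kappa-1$, because $\|q\|^2\le a$.

Fix $i$, write $d=d_i$, and let $W=(ZZ^T+dI)^{-1}$ and $T=\operatorname{tr}W$. Integration by parts gives

$$\mathbb E\operatorname{tr}(Z^TWZ)=\mathbb E\big[pT-T\operatorname{tr}(Z^TWZ)-\operatorname{tr}(Z^TW^2Z)\big].$$

Here $\operatorname{tr}(Z^TWZ)=n-dT$ and $\operatorname{tr}(Z^TW^2Z)\le T\le n/d$. Therefore

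$$(d+p-n)\,\mathbb ET+d(\mathbb ET)^2\le n+n/d.$$

The number $T_0=s_i/(\sqrt\gamma-s_i)$ solves $(d+p-n)T_0+dT_0^2=n$. It follows that $\mathbb ET\le T_0+n/d^2$. The Poincaré inequality gives $\operatorname{Var}T\le4n/d^3\le C/p^2$.

The matrix $ZZ^T-XX^T$ is positive semidefinite with rank at most $r$. Hence

$$\operatorname{tr}V_i=\frac{p-n}d+\operatorname{tr}(XX^T+dI)^{-1}\le\frac{p-n}d+T+\frac rd .$$

Substitution shows that $(p-n)/d+T_0=1/\lambda_i-1$. This is at most $\kappa-1-2\theta^2$, since $\kappa-1/\lambda_i\ge\lambda_i-a$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\max_i\operatorname{tr}V_i\le\kappa-1-2\theta^2+p^{-1/2}.$$

The conditional means in (6.18) have total squared norm at most $\theta^2$. Thus $\|\mathbb E[B^TB\mid X]\|\le\max_i\operatorname{tr}V_i+\theta^2$. Since $\|V_i\|\le1/(a^2p)$, each entry of $B^TB$ has conditional variance at most $C/p$. So $B^TB$ is within $p^{-1/4}$ of its conditional mean in Frobenius norm, with probability $1-O(r^2/\sqrt p)$. As $\theta^2\ge c/\log^2n$, we conclude that $\|B\|^2\le\kappa-1$ with probability $1-o(1)$.

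(5) *The data do not reveal $\varsigma$.* We have $\Sigma\preceq I$, and $\Sigma$ dominates an orthogonal projection of rank $p-r$ that is determined by $B$. Also $\sqrt{p-r}\ge\sqrt p-1$. Apply the singular value bound with $t=4$. With probability at least $0.999$, every eigenvalue of $XX^T$ lies in the range in (6.16) and $\|Xe_1\|\le2\sqrt n$. (If $p-r<n$, the lower restriction in (6.16) is vacuous.) Call this event $\mathcal E$. On $\mathcal E$,

$$\|X\bar b\|\le\|\varphi(XX^T)\|\,\|Xe_1\|\le C/N .$$

Given $X$ and $\varsigma$, the response is Gaussian with mean $\varsigma X\bar b$ and covariance $I+\sum_iq_i^2XV_iX^T$. On $\mathcal E$ the two conditional laws therefore have total variation distance at most $C/N$. Every guess of $\varsigma$ from $(X,Y)$ is wrong with probability at least $0.49$.

(6) *The first coefficient is large.* Let $\Pi_X$ and $\Pi_Z$ project onto the null spaces of $X$ and $Z$. The first null space is the image of the second under $\Sigma^{-1/2}$. Hence, when $\Sigma\succeq aI$,

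$$\|\Pi_Xe_1\|^2\ge a\,\|\Pi_Z\Sigma^{-1/2}e_1\|^2 .$$

The vector $\Sigma^{-1/2}e_1$ has norm at least one and is independent of $\Pi_Z$, which is a uniformly random projection of rank $p-n$. So the right side is at least $c(1-n/p)$ with probability at least $0.999$.

On $\mathcal E$, (6.16) and (6.19) give $\bar b_1\ge\sqrt a\,\theta A\|\Pi_Xe_1\|^2-C/\sqrt n$. The conditional variance of $(Bq)_1$ is at most $C/p$. By (2.2), $\theta\ge c/(1+\alpha\log n)$. Combine these facts with (6.13), (6.14) and step (4). With probability at least $0.99$, the parameters lie in $\mathcal P$ and

$$\varsigma\beta_1^*=(Bq)_1\ge c\,\Delta_n.\tag{6.20}$$

Finally, use the sign of $\widetilde\beta_1$ to guess $\varsigma$. With probability at least $0.48$, the guess is wrong, the parameters lie in $\mathcal P$, and (6.20) holds. In that case $|\widetilde\beta_1-\beta^*_1|\ge c\Delta_n$. Conditioning on the parameters proves (3.1). □

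*Proof of Theorem 3.2.*

First let $p\le n^2$. The upper bound follows from Theorem 2.3 and $\alpha<1/2$. If $\gamma-1\ge1/\log n$, then $\Delta_n\ge c(\log n)^{-8}n^{-\alpha}$. If $\gamma-1<1/\log n$, then (2.2) gives $n^{-\alpha}\le Cn^{-1/2}$. In both cases Theorem 3.1 gives the lower bound.

The risk $\mathcal R_1$ is nondecreasing in $p$, because the statistician can append independent standard normal columns with zero coefficients. For $p=\lceil n^{1+b}\rceil$ with fixed $0<b\le1$, (2.2) shows that $\alpha\log n$ is bounded, so $\Delta_n$ is bounded away from zero. Hence $\mathcal R_1$ is bounded away from zero whenever $p\ge n^{1+b}$.

For $p>n^2$, (2.2) gives $e^{-L_\kappa}\le n^{-\alpha}\le1$, and the zero estimator has risk at most one. This completes the proof of (3.2).

The preceding lower bound also shows that consistency forces $\log p_n/\log n\to1$. Conversely, if $\log\gamma=o(\log n)$, then $\alpha\log n\to\infty$ by (2.2), and the right side of (2.6) tends to zero. □

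*Proof of Corollary 3.3.*

Given $(\beta,\Sigma,\sigma)\in\mathcal P$, choose an orthogonal $O$ with $Oe_1=e_1$ and $O^T\beta\in\operatorname{span}(e_1,e_2)$. The data $(XO,Y)$ follow the model with parameters $(O^T\beta,O^T\Sigma O,\sigma)\in\mathcal P$. The first coordinates of the parameter and of an equivariant estimate are unchanged. So the restricted supremum of the risk equals the supremum over $\mathcal P$. □

*Proof of Theorem 4.1.*

Write $\alpha_0=\alpha(\gamma_0,\kappa)$. By continuity, $\alpha\to\alpha_0$. If $\vartheta<\alpha_0$, both the bound (2.6) and $\sqrt{\log p/p}$ are $o(\rho_n)$. This proves (1).

For (2), we have $\Delta_n=n^{-\alpha_0+o(1)}$. So (6.13) holds eventually, and $\Delta_n/\rho_n\to\infty$. Use the prior from the proof of Theorem 3.1. By (6.20), with probability at least $0.99$ the parameters lie in $\mathcal P$ and the first entry of the signed pattern is $\varsigma$.

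The density (6.17) is invariant under $(X,B)\mapsto(XO,O^TB)$ for orthogonal $O$ fixing $e_1$. Thus $(\beta_2^*,\dots,\beta_p^*)$ is spherically symmetric. The probability that it has norm at most one and some entry larger than $2\sqrt{\log p/p}$ in absolute value is at most

$$2p\exp\{-2(p-1)\log p/p\}=o(1).$$

So with probability at least $0.98$ the parameters lie in $\mathcal P(\rho_n)$ and their signed pattern determines $\varsigma$. Every guess of $\varsigma$ is wrong with probability at least $0.49$, which proves (2). □
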